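\documentclass{article}

\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\DT}{\Delta_\Theta}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Generalised Mixability, Optimisation Oracles,\\ and Optimal Constant Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a mixable loss the aggregating algorithm has regret $O(\log N)$, but it
must sum over all $N$ experts. Generalised mixability allows entropies other
than Shannon's, although none of them is known to improve on it. We show that
another entropy is optimal once sums are unavailable. Suppose the experts are
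functions on $d$ contexts and can be reached only through an optimisation
oracle. We give an entropy $\Phi$ for which every mixable loss is
$\Phi$-mixable on these experts and whose updates the oracle can sample. The
regret is $O(\sqrt{d\log N}+\log N)$ for any number of rounds. Our main result
is a matching lower bound, including the leading constant. For log loss, binary
experts and $\log N=o(d)$, the best possible regret is
$(1+o(1))\,\pi\sqrt{d\log N/6}$, whether the player calls the oracle twice per
round or $N^{1/\polylog d}$ times. The construction also determines the
oracle-efficient regret for absolute loss, and shows that minimax regret in
online linear optimisation cannot be approximated to within
$d^{1/4}/\polylog d$ with polynomially many oracle calls.
\end{abstract}

\section{Introduction}

Bayesian updating, and the aggregating algorithm of \citet{Vovk:1998} that
extends it, form their predictions by summing over hypotheses. In large models
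the sum is often out of reach even when a best hypothesis is easy to find. It
is natural to ask how much of the Bayesian guarantee survives if we can
optimise but cannot sum.

\citet{Reid:2014} observed that the Shannon entropy behind these updates is a
design choice. They defined mixability relative to an arbitrary entropy $\Phi$,
proved that it yields constant regret, and asked which $\Phi$ is best.
\citet{Mhammedi:2018} showed that, for unrestricted experts and unlimited
computation, the answer is Shannon entropy again. This left it unclear what the
other entropies are for.

We answer the same question for a player who can only optimise. The table shows
the outcome for log loss and $N$ binary experts on $d$ contexts.
\begin{center}
\small
\begin{tabular}{lll}
\toprule
Scheme & Access to the experts & Regret\\
\midrule
Bayesian updating & sums over all of them & $\log N$\\
Separate updating per context & none & $d\log 2$\\
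The entropy of \S\ref{sec:mix} & two optimisations per round
  & $\le\pi\sqrt{d\log N/6}+\log N$\\
Any player & $N^{1/\polylog d}$ optimisations
  & $\ge(1-o(1))\,\pi\sqrt{d\log N/6}$\\
\bottomrule
\end{tabular}
\end{center}
Constant regret therefore survives, at a price that we determine exactly. It is
attained by a generalised aggregating algorithm, and no further use of the
oracle lowers the price until the number of calls is enormous.

\subsection{Prediction With Expert Advice and Optimisation Oracles}

Let $X$ be a set of observations and $P$ a set of predictions. A loss assigns
the penalty $\ell_x(p)\in[0,\infty]$ to $p\in P$ when $x\in X$ is observed.
Logarithms are natural throughout.

\begin{definition}
A loss is \emph{$\eta$-mixable}, for $\eta>0$, if for every finitely supported
distribution $\nu$ on $P$ there is a prediction $\hat p(\nu)$ such that, for
all $x\in X$,
\begin{equation}\label{eq:vovk}
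\ell_x(\hat p(\nu))\le-\frac1\eta\log\sum_p\nu(p)\,e^{-\eta\ell_x(p)}.
\end{equation}
\end{definition}

Let $Z$ be a set of $d$ \emph{contexts}. Each $z\in Z$ has a known set
$P_z\subseteq P$ of at most $K$ predictions. A \emph{pool} is a set
$\{f_\theta:\theta\in\Theta\}$ of at most $N$ distinct functions with
$f_\theta(z)\in P_z$, called experts. In round $t=1,\dots,T$ the player sees a
context $z^t$, chooses any $p^t\in P$, and then sees $x^t$. Its regret is
\[
\sum_{t=1}^T\ell_{x^t}(p^t)-\min_{\theta}\sum_{t=1}^T\ell_{x^t}(f_\theta(z^t)).
\]
We only consider sequences on which some expert has finite loss.

The player knows $d$ and $N$, but it learns about the pool only from the rounds
and from an \emph{optimisation oracle}. Given a table of real costs $c(z,p)$,
the oracle returns the whole function $f_\theta$ for some $\theta$ minimising
$\sum_z c(z,f_\theta(z))$. Ties are broken by a fixed rule that is part of the
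instance. A cost of $+\infty$ can be emulated by a large enough number. The
player may randomise, and we restrict nothing except its number of oracle
calls.

A \emph{binary pool} has two possible predictions $p_+,p_-$ at every context,
and we identify it with a subset of $\{\pm1\}^Z$. Its oracle maximises a linear
function $\inner{c,f}$ with $c\in\R^Z$, which is the same as weighted empirical
risk minimisation. For log loss and absolute loss we take $X=\{\pm1\}$ and let
$p_\pm$ be the two point masses.

\subsection{Contributions}

Our first result is that constant regret needs only optimisation.

\begin{theorem}\label{thm:upper}
For every pool and $\eta>0$ there is an entropy $\Phi$ such that every
$\eta$-mixable loss is $\Phi$-mixable on the pool
(Definition~\ref{def:pool}). On every sequence, of any length, the generalised
aggregating algorithm for $\Phi$ has regret at most
\begin{equation}\label{eq:upper}
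\frac1\eta\left(\pi\sqrt{\frac{(1-1/K)\,d\log N}{3}}+\log N\right).
\end{equation}
A randomised version makes at most $K$ oracle calls per round, and its expected
regret obeys the same bound.
\end{theorem}

For log loss and binary pools, $\eta=1$ and $K=2$. The main result is that the
bound is then sharp.

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$ there is a $C_\varepsilon$ with the following
property. Let $d,N\ge2$ and $Q\ge1$ satisfy
\begin{equation}\label{eq:regime}
d\ge C_\varepsilon\log N
\qquad\text{and}\qquad
\log N\ge(\log d)^{10}\log(Qd),
\end{equation}
and let $T\ge d$. For every randomised player making at most $Q$ oracle calls,
there are a binary pool and a sequence on which some expert has log loss zero,
while the player's expected log loss is at least
\[
(1-\varepsilon)\,\pi\sqrt{\frac{d\log N}{6}}.
\]
\end{theorem}

For example, let $\log N=(\log d)^{12}$ and $T=d$. Bayesian updating has
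polylogarithmic regret, yet every player making polynomially many calls can be
forced to regret above $\sqrt d$. The construction applies to other losses too.

\begin{theorem}\label{thm:general}
There are absolute constants $c_0,C_0>0$ such that the following holds under
\eqref{eq:regime} with $C_0$ in place of $C_\varepsilon$. For $T\ge d$, every
randomised player making at most $Q$ calls has, on some binary pool and
sequence, expected regret at least
\begin{enumerate}
\item[(a)] $c_0\,a\sqrt{d\log N}$, for any loss with two observations $+,-$
such that $\ell_+(p_+)=\ell_-(p_-)=0$ and $\max\{\ell_+(p),\ell_-(p)\}\ge a$
for all $p$;
\item[(b)] $c_0\,(d\log N)^{1/4}\sqrt T$, for the absolute loss $|x-p|$ with
$p\in[-1,1]$.
\end{enumerate}
\end{theorem}

Part (a) covers the Brier loss, for which \eqref{eq:upper} therefore has the
right order. Part (b) limits every efficient method of choosing a regulariser.

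\begin{corollary}\label{cor:olo}
Take $d,N,Q,T$ as in Theorem~\ref{thm:general}. Consider any algorithm for
online linear optimisation with loss vectors in the unit $\ell_1$ ball of
$\R^d$ that accesses its action set through at most $Q/2$ linear optimisations.
There is a centrally symmetric polytope whose minimax regret is at most
$\sqrt{2T\log(2N)}$ and on which the algorithm has worst-case expected regret
at least $c_0(d\log N)^{1/4}\sqrt T$.
\end{corollary}

The ratio of these two quantities has order $(d/\log N)^{1/4}$. Polynomially
many calls thus lose a factor $d^{1/4}/\polylog d$, and coming within a
constant factor of minimax takes $\exp(\Omega(d/\log^{10}d))$ calls.

\subsection{Related Work}

Generalised mixability is due to \citet{Reid:2014} and was developed by
\citet{Reid:2015} and \citet{Mhammedi:2018}. We use its potential form and its
telescoping argument unchanged.

The entropy in Theorem~\ref{thm:upper} is not new. It comes from the
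low-dimensional Gumbel perturbations of \citet{Papandreou:2011} and
\citet{Hazan:2012}, and \citet{Maji:2014} used such perturbations to bound
Shannon entropy. \citet{Barvinok:2007} had earlier used logistic weights to
estimate the size of a set from an optimisation oracle. Perturbing the leader
goes back to Hannan and to \citet{Kalai:2005}, its reading as regularisation is
developed by \citet{Abernethy:2014}, and sampling a potential afresh in each
round is the random playout of \citet{Rakhlin:2012}. What we add on this side
is the short observation that the entropy preserves mixability exactly.

Oracle-efficient algorithms for small context sets were given by
\citet{Syrgkanis:2016} and \citet{Haghtalab:2022}. The latter obtain regret
$O((vd)^{1/4}\sqrt T)$ for binary classes of VC dimension $v\le\log_2N$.
Theorem~\ref{thm:general}(b) shows that this cannot be improved as a function
of $d$, $N$ and $T$. For log loss, \citet{Bhatt:2023} give an oracle-efficient
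algorithm in a smoothed setting, with regret polynomial in $T$.

The closest lower bound is that of \citet{HazanKoren:2016}, who show that about
$\sqrt N$ steps are needed to learn from $N$ experts with an optimisation
oracle. \citet{Block:2022} and \citet{Haghtalab:2022} adapt it to smoothed
adversaries. The running times excluded in these works are only polynomial in
the number of contexts. They leave open that $\mathrm{poly}(d)$ calls always
recover the regret of the aggregating algorithm, which
Theorem~\ref{thm:lower} rules out.

\citet{Srebro:2011} and \citet{Gatmiry:2024} prove that every symmetric online
linear optimisation problem has a nearly optimal regulariser. The latter
compute one in exponential time, and show that testing strong convexity is
hard. That does not exclude an efficient learner of some other kind.
Corollary~\ref{cor:olo} does, in the linear optimisation oracle model.

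A chain of random objects, each concealing the next, is a familiar device from
lower bounds for parallel optimisation \citep{Nemirovski:1994,Balkanski:2018}.
Our proof borrows that outline. The new work lies in building such a chain
inside the Boolean cube, from few points, and with no loss in the constant.

\section{Generalised Mixability on a Pool}\label{sec:mix}

The conjugate of the negative Shannon entropy is an expected maximum with one
Gumbel variable for each expert. Within a single round, however, experts that
make the same prediction suffer the same loss. We will see that one Gumbel
variable for each context and prediction is therefore enough.

\subsection{Preliminaries}

Let $G(z,p)$, for $z\in Z$ and $p\in P_z$, be independent standard Gumbel
variables shifted to have mean zero. We need three standard facts. For numbers
$M_p\in[-\infty,\infty)$, not all $-\infty$,
\begin{equation}\label{eq:gumbel}
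\E\max_{p\in P_z}\bigl(M_p+G(z,p)\bigr)=\log\sum_{p\in P_z}e^{M_p}.
\end{equation}
The maximiser equals $p$ with probability proportional to $e^{M_p}$. Finally,
for $|\lambda|<1$,
\begin{equation}\label{eq:mgf}
\log\E e^{\lambda G(z,p)}=\sum_{j\ge2}\zeta(j)\lambda^j/j .
\end{equation}

For $v\in[-\infty,\infty)^\Theta$ define
\begin{equation}\label{eq:potential}
\Phi^*(v):=\frac1\eta\,\E\max_\theta
\Bigl(\eta v_\theta+\sum_{z}G(z,f_\theta(z))\Bigr).
\end{equation}
On $\R^\Theta$ this function is finite, convex and nondecreasing, and
$\Phi^*(v+y\mathbf 1)=\Phi^*(v)+y$. It is therefore the conjugate of an entropy
$\Phi$, that is, of a closed convex function on the simplex $\DT$.

If $v$ has a finite coordinate then the maximiser in \eqref{eq:potential} is
almost surely unique, because the experts are distinct. Write $\mu(v)\in\DT$
for its law. For finite $v$ we have $\mu(v)=\nabla\Phi^*(v)$.

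\begin{lemma}\label{lem:range}
We have $\Phi^*(v)\ge\max_\theta v_\theta$, and $\Phi^*(0)$ is at most the
quantity \eqref{eq:upper}.
\end{lemma}
\begin{proof}
The first claim holds because the perturbations have mean zero.

For the second, subtract from each $G(z,p)$ the average of $G(z,\cdot)$ over
$P_z$. This leaves $\Phi^*(0)$ unchanged. The centred variable has the form
$\sum_q a_qG(z,q)$ with $|a_q|\le1$ and $\sum_qa_q^2\le1-1/K$. Put
$s=\zeta(2)(1-1/K)$. By \eqref{eq:mgf}, its log moment generating function at
$\lambda\in(0,1)$ is at most $s\lambda^2/(2(1-\lambda))$. Bounding a maximum of
exponentials by their sum, and writing $\lambda=y/(1+y)$, we get
\[
\eta\Phi^*(0)\le\frac{\log N}{\lambda}+\frac{ds\lambda}{2(1-\lambda)}
=\log N+\frac{\log N}{y}+\frac{dsy}{2}.
\]
The infimum over $y>0$ is $\log N+\sqrt{2ds\log N}$, and $\zeta(2)=\pi^2/6$.
\end{proof}

\subsection{$\Phi$-Mixability}

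Let $\alpha(z,x)$ be the vector of the experts' losses, so that
$\alpha_\theta(z,x)=\ell_x(f_\theta(z))$. The next definition is the potential
form of the condition of \citet{Reid:2014}, imposed only on predictions that
the pool can make.

\begin{definition}\label{def:pool}
A loss is \emph{$\Phi$-mixable on the pool} if, for every $z\in Z$ and every
$v$ with a finite coordinate, there is a $p\in P$ such that, for all $x\in X$,
\begin{equation}\label{eq:phimix}
\ell_x(p)\le\Phi^*(v)-\Phi^*(v-\alpha(z,x)).
\end{equation}
\end{definition}

Given $v$ and $z$, define for $p\in P_z$ the random quantities
\[
M_p:=\max_{\theta:\,f_\theta(z)=p}
\Bigl(\eta v_\theta+\sum_{z'\ne z}G(z',f_\theta(z'))\Bigr),
\qquad
\nu(p):=\frac{e^{M_p}}{\sum_qe^{M_q}},
\]
where an empty maximum is $-\infty$. Conditioning on the Gumbel variables at
contexts other than $z$ shows that $\E\nu$ is the law of $f_\theta(z)$ for
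$\theta\sim\mu(v)$.

\begin{lemma}\label{lem:mix}
If $\ell$ is $\eta$-mixable then, for every $x$, both $\ell_x(\hat p(\E\nu))$
and $\E\,\ell_x(\hat p(\nu))$ are at most the right-hand side of
\eqref{eq:phimix}.
\end{lemma}
\begin{proof}
By the same conditioning and \eqref{eq:gumbel},
$\eta\Phi^*(v)=\E\log\sum_pe^{M_p}$. Replacing $v$ by $v-\alpha(z,x)$ replaces
$M_p$ by $M_p-\eta\ell_x(p)$. Hence
\[
\Phi^*(v)-\Phi^*(v-\alpha(z,x))
=\E\Bigl[-\frac1\eta\log\sum_p\nu(p)e^{-\eta\ell_x(p)}\Bigr].
\]
Applying \eqref{eq:vovk} inside the expectation gives the second claim. For the
first, move the expectation inside the logarithm by Jensen's inequality and
apply \eqref{eq:vovk} to $\E\nu$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:upper}}

Put $v^t=-\sum_{s\le t}\alpha(z^s,x^s)$, and let $\nu^t$ be the random
distribution above for $v^{t-1}$ and $z^t$. The generalised aggregating
algorithm holds the mixture $\mu(v^{t-1})$ and predicts $\hat p(\E\nu^t)$. Its
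randomised version draws fresh Gumbel variables and predicts $\hat p(\nu^t)$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:mix} shows that the loss is $\Phi$-mixable on the pool. It also
bounds the (expected) loss of either version in round $t$ by
$\Phi^*(v^{t-1})-\Phi^*(v^t)$. The sum over $t$ is $\Phi^*(0)-\Phi^*(v^T)$, and
Lemma~\ref{lem:range} turns this into \eqref{eq:upper}.

The expression maximised in $M_p$ is a sum over contexts $z'$ of terms that
depend on $\theta$ only through $f_\theta(z')$. The constraint
$f_\theta(z^t)=p$ is imposed by giving the other predictions at $z^t$ infinite
cost. So each $M_p$ takes one oracle call.
\end{proof}

\section{Hiding Experts From the Oracle}\label{sec:hide}

The hard pool will be a union of random product sets $V_0,V_1,\dots,V_M$. They
are arranged so that a linear objective chosen without knowledge of $V_i$ is
very unlikely to score higher on $V_i$ than on $V_{i-1}$. The oracle then
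reveals nothing about sets that the game has not yet reached.

We start with a set $V_0$ that scores well on every objective. Shrinking it a
little makes room to conceal a block of experts on a small secret set of
contexts. Since the objective is not concentrated there, the block can hold far
more entropy than was given up. The player is then made to pay for this
entropy, and the process repeats.

\subsection{Nets}

For $H\subseteq Z$, a nonempty $B\subseteq\{\pm1\}^H$ and a real vector $c$
defined on a superset of $H$, write
\[
h_B(c):=\max_{f\in B}\sum_{z\in H}c_zf_z,
\qquad
\Lambda_H(c):=\sum_{z\in H}\log\cosh c_z .
\]
The function $h$ of a product set is the sum of those of its factors. We also
use
\[
\kappa(u):=u\tanh u-\log\cosh u=u^2\int_0^1y\sech^2(uy)\,dy,
\qquad
I(c):=\sum_z\kappa(c_z).
\]
The function $\kappa$ is even, has derivative $u\sech^2u$, and increases from
$0$ to $\log2$ on $[0,\infty)$. The integral shows that
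\begin{equation}\label{eq:kappa}
u^2\sech^2u\le2\kappa(u),
\qquad
\kappa(u/y)\le\kappa(u)/y^2\quad(0<y\le1).
\end{equation}
Put $\beta:=\log(8d^2)$.

\begin{definition}
Let $\sigma>0$ and $1\le|R|\le d$. A set $D\subseteq\{\pm1\}^R$ is a
\emph{$\sigma$-net} if $\log|D|\le\sigma^2+2\sigma+\beta$ and $D$ meets every
halfspace $\{f:\inner{c,f}\ge y\}$ whose uniform measure is at least
$\frac12e^{-\sigma^2-2\sigma}$.
\end{definition}

Permuting the coordinates or flipping their signs preserves this property.

\begin{lemma}\label{lem:net}
A $\sigma$-net on $R$ always exists. If $D$ is one and $c\in\R^R$, then either
$h_D(c)=\|c\|_1$, or $c$ can be multiplied by a positive number so that
\[
I(c)=\sigma^2
\qquad\text{and}\qquad
h_D(c)\ge\Lambda_R(c)+\sigma^2-2\sigma .
\]
\end{lemma}
\begin{proof}
Let $r=|R|$ and $q=\frac12e^{-\sigma^2-2\sigma}$. Halfspaces have VC dimension
$r+1$, so by Sauer's lemma they cut out at most
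$(2^r+1)^{r+1}\le2^{4d^2}$ subsets of the cube. Draw
$\lceil3d^2/q\rceil\le4d^2/q$ independent uniform points. They miss a given set
of measure at least $q$ with probability at most $e^{-3d^2}<2^{-4d^2}$. So they
form a $\sigma$-net with positive probability.

Let $c$ have $n$ nonzero coordinates. If $n\log2\le\sigma^2$, then
$\{f:\inner{c,f}\ge\|c\|_1\}$ has measure $2^{-n}\ge q$, which gives the first
alternative.

Otherwise we can rescale $c$ so that $I(c)=\sigma^2$, by continuity. Put
$Y(f)=\inner{c,f}-\Lambda_R(c)$. Under the product measure with density $e^Y$
relative to the uniform one, $Y$ has mean $I(c)=\sigma^2$. Its variance is
$\sum_zc_z^2\sech^2c_z\le2\sigma^2$ by \eqref{eq:kappa}. By Chebyshev's
inequality the event $|Y-\sigma^2|\le2\sigma$ has probability at least $1/2$
under that measure. The density on this event is at most
$e^{\sigma^2+2\sigma}$, so its uniform measure is at least $q$. Hence $D$ meets
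the halfspace $\{Y\ge\sigma^2-2\sigma\}$.
\end{proof}

\subsection{Blocks and Their Weights}

Let $B\subseteq\{\pm1\}^m$ be nonempty and let $|R|=r>m$. To form a
\emph{random copy} $\tilde B$ of $B$ in $R$, draw $z_1,\dots,z_m$ from $R$
uniformly without replacement, and draw independent uniform signs
$\xi_1,\dots,\xi_m$. The copy lives on $H=\{z_1,\dots,z_m\}$ and consists of
the vectors $z_i\mapsto\xi_if_i$ with $f\in B$.

\begin{definition}
The block $B$ has \emph{weight at most $w$} if, for all such $R$ and all
$c\in\R^R$,
\begin{equation}\label{eq:weight}
\E\exp\bigl(h_{\tilde B}(c)-\Lambda_H(c)\bigr)
\le\exp\left(2w\sqrt{\frac{I(c)}{r-m}}\right).
\end{equation}
\end{definition}

The weight measures how much a net must shrink in order to conceal the block.

\begin{lemma}\label{lem:split}
Let $D$ be a $\sigma$-net on $R$, and let $\tilde B$ be a random copy in $R$ of
a block with $m$ coordinates and weight at most $w$. Let $D'$ be a
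$\sigma'$-net on $R\setminus H$ whose coordinates are multiplied by fresh
independent uniform signs. Suppose that
\begin{equation}\label{eq:split}
\sigma^2-\sigma'^2\ge2\sigma+2\sigma'+\beta+b+\frac{2\sigma w}{\sqrt{r-m}}.
\end{equation}
Then $\Pr\bigl(h_{\tilde B\times D'}(c)>h_D(c)\bigr)\le e^{-b}$ for every
$c\in\R^R$.
\end{lemma}
\begin{proof}
The event is empty if $h_D(c)=\|c\|_1$, and it is unchanged by rescaling $c$.
So we may assume the second alternative of Lemma~\ref{lem:net}. Given
$\tilde B$, each element of the randomly signed net is uniform on its cube.
Hence $\exp(h_{D'}(c)-\Lambda_{R\setminus H}(c))$ has conditional mean at most
$|D'|$. Together with \eqref{eq:weight} and \eqref{eq:split} this gives
\[
\E\exp\bigl(h_{\tilde B\times D'}(c)-\Lambda_R(c)\bigr)
\le\exp(\sigma^2-2\sigma-b).
\]
Since $h_D(c)-\Lambda_R(c)\ge\sigma^2-2\sigma$, Markov's inequality finishes
the proof.
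\end{proof}

We use two kinds of block. One is a smaller net. The other encodes partitions
of integers into distinct parts:
\[
\Pi(m,w):=\Bigl\{f\in\{\pm1\}^m:\sum_{i:\,f_i=-1}i\le w^2/2\Bigr\}.
\]

\begin{lemma}\label{lem:weights}
Every block $B\subseteq\{\pm1\}^m$ has weight at most $\sqrt{m\log|B|}$. The
block $\Pi(m,w)$ has weight at most $w$.
\end{lemma}
\begin{proof}
Given the earlier draws, each $z_i$ is uniform on at least $r-m$ points. So for
nonnegative functions $y_i$ on $R$,
\begin{equation}\label{eq:sampling}
\E\prod_{i=1}^m\bigl(1+y_i(z_i)\bigr)
\le\exp\Bigl(\frac1{r-m}\sum_{i=1}^m\sum_{z\in R}y_i(z)\Bigr).
\end{equation}

\emph{General blocks.} We first show that
\begin{equation}\label{eq:cosh}
\frac{\cosh(u/\lambda)^\lambda}{\cosh u}\le1+\frac{\kappa(u)}\lambda
\qquad(0<\lambda\le1).
\end{equation}
Write $\kappa=\kappa(u)$ and $s=\kappa/\lambda$. The derivative of
$y\log\cosh(u/y)$ in $y$ is $-\kappa(u/y)$. So by \eqref{eq:kappa} the
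logarithm of the left-hand side is
\[
\int_\lambda^1\kappa(u/y)\,dy\le\int_\lambda^1\min\{1,\kappa/y^2\}\,dy .
\]
If $s\le\lambda$, the last integral equals
$s(1-\lambda)\le s(1-s)\le s/(1+s)$. If $s>\lambda$, it equals
$2\sqrt{s\lambda}-\lambda(1+s)$, which is at most $s/(1+s)$ by the
arithmetic--geometric mean inequality. As $s/(1+s)\le\log(1+s)$, this proves
\eqref{eq:cosh}.

Now average over the signs. For $0<\lambda\le1$, Jensen's inequality gives
\[
\E_\xi e^{h_{\tilde B}(c)}
\le\bigl(\E_\xi e^{h_{\tilde B}(c)/\lambda}\bigr)^\lambda
\le|B|^\lambda\prod_{z\in H}\cosh(c_z/\lambda)^\lambda .
\]
By \eqref{eq:cosh} and \eqref{eq:sampling}, the left-hand side of
\eqref{eq:weight} is at most
\[
\exp\Bigl(\lambda\log|B|+\frac{m\,I(c)}{\lambda(r-m)}\Bigr).
\]
This bound also holds for $\lambda>1$, because the previous display at
$\lambda=1$ bounds the same quantity by $|B|$. Take the infimum over
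$\lambda>0$.

\emph{Partition blocks.} For $B=\Pi(m,w)$ and any $\lambda>0$, relaxing the
constraint gives
\[
h_{\tilde B}(c)\le\frac{\lambda w^2}2
+\sum_{i=1}^m\max\{\xi_ic_{z_i},\,-\xi_ic_{z_i}-\lambda i\}.
\]
Exponentiate the $i$th maximum, average over $\xi_i$ and divide by
$\cosh c_{z_i}$. The result is $1+y_i(z_i)$, where, with $u=|c_z|$,
\[
y_i(z)=\frac{(e^{u-\lambda i}-e^{-u})_+}{2\cosh u}.
\]
Comparing the sum over $i$ with an integral,
\[
\lambda\sum_{i\ge1}y_i(z)
\le\int_0^{2u}\frac{e^{u-y}-e^{-u}}{2\cosh u}\,dy
=\tanh u-u(1-\tanh u)\le2\kappa(u).
\]
For the last inequality, note that both sides vanish at $0$ and that the
derivative of the left side is
$\tanh u\,(1-\tanh u)+u\sech^2u\le2u\sech^2u$. By \eqref{eq:sampling}, the
left-hand side of \eqref{eq:weight} is at most
\[
\exp\Bigl(\frac{\lambda w^2}2+\frac{2I(c)}{\lambda(r-m)}\Bigr).
\]
Take the infimum over $\lambda>0$ again.
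\end{proof}

The constant in Theorem~\ref{thm:lower} is the entropy per unit weight of a
partition block. The next lemma is a truncated form of the classical count of
partitions into distinct parts, proved by the usual probabilistic argument.

\begin{lemma}\label{lem:count}
For every $\varepsilon\in(0,1)$ there is a $C\ge1$ such that, for all large
enough $w$, the block $\Pi_w:=\Pi(\lceil Cw\rceil,w)$ satisfies
$\log|\Pi_w|\ge(1-\varepsilon)\pi w/\sqrt6$.
\end{lemma}
\begin{proof}
Both $y/(1+e^y)$ and $\log(1+e^{-y})$ have integral $\pi^2/12$ over
$[0,\infty)$. Choose $C\ge1$ so that both integrals over $[0,C]$ are at least
$(1-\varepsilon/4)\pi^2/12$.

Put $\tau=(1-\varepsilon/2)\sqrt6\,w/\pi$, which is at most $w$. For
$i\le\lceil Cw\rceil$, let $f_i=-1$ independently with probability
$1/(1+e^{i/\tau})$, and let $S=\sum_{i:f_i=-1}i$. As $w\to\infty$, Riemann sums
give $\operatorname{Var}S=O(\tau^3)$ and
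\[
(1-\varepsilon/4-o(1))\frac{\pi^2\tau^2}{12}
\le\E S\le(1+o(1))\frac{\pi^2\tau^2}{12}.
\]
Here $\pi^2\tau^2/12=(1-\varepsilon/2)^2w^2/2$. With probability at least $1/2$
we have $S=\E S+O(\tau^{3/2})$. Every $f$ with this property lies in $\Pi_w$,
and its probability is
\[
\exp\Bigl(-\frac S\tau-\sum_i\log(1+e^{-i/\tau})\Bigr)
\le\exp\Bigl(-(1-\varepsilon/4-o(1))\frac{\pi^2\tau}6\Bigr).
\]
The claim follows because $\pi^2\tau/6=(1-\varepsilon/2)\pi w/\sqrt6$.
\end{proof}

\subsection{The Hard Pool}

Each use of Lemma~\ref{lem:split} costs the net at least $b\ge\log Q$ in
log-size, so one net can conceal only a limited number of blocks. The blocks
must also be small enough to fit in the pool. When $d$ is large we meet both
requirements by concealing smaller nets and using them in turn.

Fix $\varepsilon\in(0,1/20]$ and take $C$ from Lemma~\ref{lem:count}. Assume
\eqref{eq:regime} with $C_\varepsilon$ large, so that $d$ is large in terms of
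$\varepsilon$. Set
\[
k=\log N,\quad
\delta=\frac{\varepsilon}{\log d},\quad
A=\delta^4\sqrt k,\quad
\sigma_*=\delta\sqrt k,\quad
b=\log(d^2Q).
\]
By \eqref{eq:regime} we have $(\delta A)^2\ge\varepsilon^{10}\log(Qd)$ and
$A^2\ge\varepsilon^8(\log d)^2\log(Qd)$. Also $A=\delta^3\sigma_*$. Therefore,
for large $d$,
\begin{equation}\label{eq:params}
\delta A\ge4,\qquad
\beta+b\le A^2,\qquad
2\sigma_*+\beta\le\delta\sigma_*^2 .
\end{equation}

We maintain a product set whose factors live on the cells of a partition of
$Z$. It changes by two kinds of step. A \emph{split} replaces a net factor $D$
by $\tilde B\times D'$ as in Lemma~\ref{lem:split}, using fresh randomness. A
\emph{freeze} replaces a factor by one of its elements.

The procedure $\textsc{Spend}(R,\sigma)$ acts on a factor that is a
$\sigma$-net on $R$. Let $r$ be the size of $R$ when the procedure is called,
and put
\[
n=\left\lfloor\frac{(1-\delta)\sigma}{(1+\delta)A}\right\rfloor,
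\qquad
\sigma_j=\sigma-j(1+\delta)A .
\]
\begin{enumerate}
\item If $r\le k/\delta^6$, call $R$ \emph{small} and let $B=\Pi_w$ with
$w=A\sqrt{(1-\varepsilon)r}$, so that $m=\lceil Cw\rceil$. Otherwise call $R$
\emph{large} and let $B$ be a $\sigma_*$-net on
$m=\lfloor(1-2\delta)\delta^6r\rfloor$ coordinates.
\item For $j=1,\dots,n$, split the current $\sigma_{j-1}$-net into a random
copy of $B$, on a set $H$, and a $\sigma_j$-net on the remaining coordinates.
Before going on to $j+1$, treat the copy as follows. If $R$ is large, run
$\textsc{Spend}(H,\sigma_*)$. If $R$ is small, freeze the copy at the image of
an independently drawn element of $\Pi_w$; we call this step a \emph{test}.
\item Freeze the remaining net at its lexicographically first element.
\end{enumerate}
The distribution on $\Pi_w$ used in the tests is arbitrary for now.

Let $V_0$ be a $(1-\varepsilon)\sqrt k$-net on $Z$ and run
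$\textsc{Spend}(Z,(1-\varepsilon)\sqrt k)$. Let $V_i$ be the product set after
step $i$, and let $\omega_i$ be the randomness used in that step. The order and
parameters of the steps are deterministic. The last set $V_M$ consists of a
single expert $g$, which agrees with the element chosen in every test.

The pool is $V_0\cup\dots\cup V_M$. Its oracle returns the lexicographically
first maximiser in the earliest $V_i$ that contains a maximiser.

\begin{lemma}\label{lem:pool}
The construction is well defined and has the following properties.
\begin{enumerate}
\item[(i)] Every split satisfies \eqref{eq:split}.
\item[(ii)] The pool has at most $N$ experts, and there are at most $d$ splits.
\item[(iii)] The parameters $w$ of the tests sum to at least
$(1-10\varepsilon)\sqrt{kd}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In every call $\sigma_*\le\sigma\le\sqrt k$. In every call but the first,
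$r\ge(1-2\delta)k-1\ge k/2$. Each level of recursion shrinks $r$ by a factor of
at least $\delta^{-6}\ge e$, so at most $\log d$ calls are nested below the
first.

(i) Suppose $R$ is large. The blocks occupy
$nm\le(\sqrt k/A)\delta^6r\le\delta r$ coordinates in total. By
Lemma~\ref{lem:weights} and \eqref{eq:params}, each has weight at most
\[
\sqrt{(1-2\delta)\delta^6r\,(1+\delta)\sigma_*^2}\le A\sqrt{(1-\delta)r}.
\]
Suppose $R$ is small. Each block has weight at most
$A\sqrt{(1-\varepsilon)r}$, and together they occupy $nm\le2C\sigma\sqrt r$
coordinates. This is at most $\varepsilon r$ provided that
$r\ge4C^2\sigma^2/\varepsilon^2$. The proviso holds in the first call because
$d\ge C_\varepsilon k$. It holds in later calls because $r\ge k/2$,
$\sigma^2=\delta^2k$ and $d$ is large.

In both cases, then, coordinates remain after each split, and the weight of the
block is at most $A$ times the square root of their number. Since
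\[
\sigma_{j-1}^2-\sigma_j^2=2(1+\delta)A\sigma_{j-1}-(1+\delta)^2A^2,
\]
condition \eqref{eq:split} will follow from
\[
2\delta A\sigma_{j-1}\ge4\sigma_{j-1}+4A^2+\beta+b .
\]
Half of the left side covers $4\sigma_{j-1}$, as $\delta A\ge4$. For the other
half, $\sigma_{j-1}\ge\delta\sigma_*=A/\delta^2$ gives
$\delta A\sigma_{j-1}\ge A^2/\delta\ge5A^2$. This covers the remaining terms by
\eqref{eq:params}.

(ii) Each split adds a nonempty cell to the partition of $Z$, and each final
cell is frozen once. So there are fewer than $d$ splits and $M+1\le2d$.

At any time the unfrozen factors are the net of the first call, at most
$\log d$ nets with parameter at most $\sigma_*$, and at most one partition
block. That block has at most $2CA\sqrt{k/\delta^6}=2C\delta k$ coordinates.
Hence
\[
\log|V_i|\le(1-\varepsilon)^2k+2\sqrt k+\beta+2\delta^2k\log d+2C\delta k .
\]
Every term after the first is $o(k)$ as $d\to\infty$, and so is $\log(2d)$. The
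pool therefore has at most $e^k=N$ elements.

(iii) Say that a call has \emph{budget} $\sigma\sqrt r$. Since
$\delta\sigma/A\ge1$, we have $n\ge(1-3\delta)\sigma/A$. If $R$ is large then
$m\ge(1-3\delta)\delta^6r$, because $\delta^7r>\delta k\ge1$. The calls it
makes thus have total budget
\[
n\sigma_*\sqrt m\ge(1-3\delta)^{3/2}\sigma\sqrt r\ge(1-5\delta)\sigma\sqrt r .
\]
If $R$ is small, its tests have
$nw\ge(1-3\delta)(1-\varepsilon)\sigma\sqrt r$. The first call has budget
$(1-\varepsilon)\sqrt{kd}$. The sum over all tests is therefore at least
\[
(1-5\delta)^{\log d}(1-3\delta)(1-\varepsilon)^2\sqrt{kd}
\ge(1-10\varepsilon)\sqrt{kd}. \qedhere
\]
\end{proof}

\section{The Optimality of the Generalised Aggregating Algorithm}

We now play the game on the random pool of \S\ref{sec:hide}. There is one
\emph{phase} for each test, taken in order, and we label a phase by the number
$i$ of its test step. Its rounds will be specified below. Their contexts and
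observations will depend only on $\omega_1,\dots,\omega_i$ and on auxiliary
noise that is independent of the construction. An oracle call belongs to the
phase of the next prediction.

In the \emph{ideal game}, calls in phase $i$ are answered as if the pool were
$V_0\cup\dots\cup V_{i-1}$, with the same rule for ties. In particular, the
ideal oracle does not depend on the element chosen in the current test. We may
assume that the player is defined, and makes at most $Q$ calls, on every
transcript.

\begin{lemma}\label{lem:ideal}
When run with the same randomness, the real and ideal games coincide throughout
all phases with probability at least $1-1/d$.
\end{lemma}
\begin{proof}
Consider a call $c$ in phase $i$ of the ideal game. If
$h_{V_j}(c)\le h_{V_{j-1}}(c)$ for all $j\ge i$, then the real oracle gives the
same answer, because it prefers earlier sets. The inequality always holds at a
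freeze, including step $i$ itself.

Fix a split $j$ and an index $q\le Q$. Condition on the player's randomness,
the auxiliary noise and $\omega_1,\dots,\omega_{j-1}$. This determines the
ideal game in all phases $i<j$. In particular it determines whether the $q$th
call occurs in such a phase and, if so, its vector $c$. The sets $V_{j-1}$ and
$V_j$ differ only in the factor being split. By Lemmas~\ref{lem:split}
and~\ref{lem:pool}(i), $h_{V_j}(c)>h_{V_{j-1}}(c)$ has conditional probability
at most $e^{-b}$.

The union over $j$ and $q$ has probability at most $dQe^{-b}=1/d$. Outside it,
the two games agree by induction on the calls.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let each test draw its element uniformly from $\Pi_w$. In the corresponding
phase, present each context $z$ of the block once, with observation $g(z)$. The
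tested blocks are disjoint, so this takes at most $d$ rounds in all. Fill any
remaining rounds by repeating the last one. The expert $g$ has loss zero.

Consider phase $i$ of the ideal game, and condition on the player's randomness
and on $\omega_1,\dots,\omega_{i-1}$. The contexts and the copy of $\Pi_w$ are
then fixed, and each prediction is a function of the earlier observations in
the phase. The predictions thus define a probability distribution on the
observation sequences of the phase. The true sequence is uniform on $|\Pi_w|$
possibilities, so the loss $L_i$ in this phase satisfies
$\E e^{-L_i}\le1/|\Pi_w|$ conditionally.

Let $L$ be the total loss in all phases of the ideal game, and let $W$ be the
sum of $\log|\Pi_w|$ over the tests. Iterating the conditional bound gives
$\E e^{-L}\le e^{-W}$. By Markov's inequality, $L\ge W-\log d$ with probability
at least $1-1/d$.

Every test has $w\ge A\ge4/\delta$, so Lemma~\ref{lem:count} applies when $d$
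is large. With Lemma~\ref{lem:pool}(iii) it gives
$W\ge(1-11\varepsilon)\pi\sqrt{kd/6}$. Losses are nonnegative, so by
Lemma~\ref{lem:ideal} the expected loss in the real game is at least
\[
(1-2/d)(W-\log d)\ge(1-12\varepsilon)\,\pi\sqrt{kd/6}.
\]
This is an average over the construction, so some fixed pool and sequence
achieve it. Replacing $\varepsilon$ by $\varepsilon/12$ gives the theorem.
\end{proof}

\subsection{The proofs of Theorem~\ref{thm:general} and
Corollary~\ref{cor:olo}}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\varepsilon=1/20$. The block $\Pi_w$ contains every vector that equals
$+1$ beyond its first $\lfloor w/2\rfloor$ coordinates. Let each test draw
uniformly from these vectors, and present only the contexts of those first
coordinates. By Lemma~\ref{lem:pool}(iii), the number $J$ of contexts presented
satisfies $\sqrt{kd}/6\le J\le d$. In the ideal game, when a context $z$ first
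appears, $g(z)$ is a fair sign independent of the past and of the oracle for
the current phase.

(a) Present each of these contexts once with observation $g(z)$, and fill the
remaining rounds as before. In each of the first $J$ rounds the player loses at
least $a$ with probability at least $1/2$ in the ideal game. In the real game
this probability is at least $1/2-1/d\ge1/4$. The expert $g$ loses nothing, so
the expected regret is at least $aJ/4$.

(b) Present each context $s=\lfloor T/J\rfloor$ times in a row. Use independent
observations in $\{\pm1\}$ with mean $\rho\,g(z)$, where $\rho=1/(4\sqrt s)$.
In any remaining rounds use fair signs, which contribute nothing to the
expected regret against $g$. Since $|x-p|=1-xp$, every other round contributes
$\rho\,\E[1-g(z^t)p^t]$.

The laws of $s$ observations with means $\rho$ and $-\rho$ have
Kullback--Leibler divergence $s\rho\log\frac{1+\rho}{1-\rho}\le3/16$. By
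Pinsker's inequality their total variation distance is at most $1/2$. Hence
$\E[g(z^t)p^t]\le1/2$ in the ideal game. By Lemma~\ref{lem:ideal}, in the real
game $\E[1-g(z^t)p^t]\ge1/2-2/d\ge1/4$. The expected regret is therefore at
least
\[
\frac{Js\rho}4=\frac{J\sqrt s}{16}\ge\frac{\sqrt{JT/2}}{16}.
\]

In both parts, averaging yields a fixed pool and sequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:olo}]
Given a binary pool, let the action set be the convex hull of the experts and
their negatives. It lies in $[-1,1]^d$, and one linear optimisation over it
takes two oracle calls. Exponential weights on its at most $2N$ vertices has
regret at most $\sqrt{2T\log(2N)}$.

An algorithm for this action set gives a player for absolute loss. If the
algorithm chooses $u^t$, the player predicts $u^t(z^t)$ and returns the loss
vector $-x^te_{z^t}$. The player's regret against the pool is at most the
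algorithm's regret. Now apply Theorem~\ref{thm:general}(b).
\end{proof}

\section{Future Work}

Three questions are left open by these results.

\subsection*{Sharp constants beyond binary experts}

We have matched the leading constant of \eqref{eq:upper} only for log loss with
$K=2$. For the losses of Theorem~\ref{thm:general}(a) we have matched its order
in $d$ and $N$. We expect the factor $\sqrt{1-1/K}$ to be sharp for log loss on
$K$ observations. The inequalities \eqref{eq:kappa} are special to two values,
so a proof would need a substitute for them.

\subsection*{The number of calls}

Theorem~\ref{thm:lower} allows about $N^{1/\log^{10}d}$ calls, and we have not
optimised the exponent $10$. Some dependence on $d$ is built into our
recursion, since every level spends at least $\log Q$ of the available
$\log N$. We do not know whether $N^{\gamma}\mathrm{poly}(d)$ calls per round,
for a small fixed $\gamma>0$, suffice for regret $O(\log N)$.

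\subsection*{Particular pools}

Our lower bounds are unconditional, but they concern the worst pool presented
by an oracle. For a particular pool, $\Phi^*(0)$ may be much smaller than
\eqref{eq:upper}, and additional structure may allow the sums to be
approximated. It would be interesting to find an explicitly described pool with
a polynomial-time oracle on which, under a standard hardness assumption, the
entropy defined by \eqref{eq:potential} remains the best usable one.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2014)]{Abernethy:2014}
J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari.
Online linear optimization via smoothing. In \emph{COLT}, 2014.

\bibitem[Balkanski and Singer(2018)]{Balkanski:2018}
E.~Balkanski and Y.~Singer.
The adaptive complexity of maximizing a submodular function.
In \emph{STOC}, 2018.

\bibitem[Barvinok and Samorodnitsky(2007)]{Barvinok:2007}
A.~Barvinok and A.~Samorodnitsky.
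Random weighting, asymptotic counting, and inverse isoperimetry.
\emph{Israel Journal of Mathematics}, 158, 2007.

\bibitem[Bhatt et~al.(2023)]{Bhatt:2023}
A.~Bhatt, N.~Haghtalab, and A.~Shetty.
Smoothed analysis of sequential probability assignment.
In \emph{NeurIPS}, 2023.

\bibitem[Block et~al.(2022)]{Block:2022}
A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin.
Smoothed online learning is as easy as statistical learning.
In \emph{COLT}, 2022.

\bibitem[Gatmiry et~al.(2024)]{Gatmiry:2024}
K.~Gatmiry, J.~Schneider, and S.~Jegelka.
Computing optimal regularizers for online linear optimization.
arXiv:2410.17336, 2024.

\bibitem[Haghtalab et~al.(2022)]{Haghtalab:2022}
N.~Haghtalab, Y.~Han, A.~Shetty, and K.~Yang.
Oracle-efficient online learning for smoothed adversaries.
In \emph{NeurIPS}, 2022.

\bibitem[Hazan and Jaakkola(2012)]{Hazan:2012}
T.~Hazan and T.~Jaakkola.
On the partition function and random maximum a-posteriori perturbations.
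In \emph{ICML}, 2012.

\bibitem[Hazan and Koren(2016)]{HazanKoren:2016}
E.~Hazan and T.~Koren.
The computational power of optimization in online learning.
In \emph{STOC}, 2016.

\bibitem[Kalai and Vempala(2005)]{Kalai:2005}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem[Maji et~al.(2014)]{Maji:2014}
S.~Maji, T.~Hazan, and T.~Jaakkola.
Active boundary annotation using random MAP perturbations.
In \emph{AISTATS}, 2014.

\bibitem[Mhammedi and Williamson(2018)]{Mhammedi:2018}
Z.~Mhammedi and R.~C. Williamson.
Constant regret, generalized mixability, and mirror descent.
In \emph{NeurIPS}, 2018. arXiv:1802.06965.

\bibitem[Nemirovski(1994)]{Nemirovski:1994}
A.~Nemirovski.
On parallel complexity of nonsmooth convex optimization.
\emph{Journal of Complexity}, 10(4), 1994.

\bibitem[Papandreou and Yuille(2011)]{Papandreou:2011}
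G.~Papandreou and A.~L. Yuille.
Perturb-and-MAP random fields: Using discrete optimization to learn and sample
from energy models. In \emph{ICCV}, 2011.

\bibitem[Rakhlin et~al.(2012)]{Rakhlin:2012}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Relax and randomize: From value to algorithms. In \emph{NeurIPS}, 2012.

\bibitem[Reid et~al.(2014)]{Reid:2014}
M.~D. Reid, R.~M. Frongillo, and R.~C. Williamson.
Generalised mixability, constant regret, and Bayesian updating.
arXiv:1403.2433, 2014.

\bibitem[Reid et~al.(2015)]{Reid:2015}
M.~D. Reid, R.~M. Frongillo, R.~C. Williamson, and N.~Mehta.
Generalized mixability via entropic duality.
In \emph{COLT}, 2015. arXiv:1406.6130.

\bibitem[Srebro et~al.(2011)]{Srebro:2011}
N.~Srebro, K.~Sridharan, and A.~Tewari.
On the universality of online mirror descent. In \emph{NeurIPS}, 2011.

\bibitem[Syrgkanis et~al.(2016)]{Syrgkanis:2016}
V.~Syrgkanis, A.~Krishnamurthy, and R.~E. Schapire.
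Efficient algorithms for adversarial contextual learning. In \emph{ICML}, 2016.

\bibitem[Vovk(1998)]{Vovk:1998}
V.~Vovk.
A game of prediction with expert advice.
\emph{Journal of Computer and System Sciences}, 56(2), 1998.

\end{thebibliography}

\end{document}
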